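# The Statistical and Computational Cost of Identifying the Order of Categorical Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the order of $J$ response categories is unknown, it can be treated as a parameter of a multinomial logit model and chosen by comparing $J!$ likelihoods. We determine how much additional data is needed to avoid this enumeration. On a fixed design with bounded association, and up to factors polynomial in $J$, enumeration needs $1/\eta$ observations to select an order with error $\eta$, or to test whether a true order exists. For all four proportional odds models, the same is possible in polynomial time. For the continuation-ratio model with nonproportional odds on an unsaturated factorial design, polynomial time requires $\eta^{-3/2}$ observations with no qualitative factor and $\eta^{-2}$ with one. Both exponents are attained by one sort and at most $J^2$ binary logistic regressions. With two qualitative factors, and for the cumulative model with nonproportional odds on any unsaturated design, no polynomial sample size suffices. These lower bounds assume only $\mathrm{NP}\not\subseteq\mathrm{BPP}$. We also find the minimax sample size, $J^3\delta^{-4}\log J$, for exact recovery of a continuation-ratio order with effects of size $\delta$ and no rare categories.

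## 1. Introduction

Ordinal regression requires the response categories to be arranged in a sequence, and many applications do not supply one. We study how to learn it from data in the four standard multinomial logit models (McCullagh, 1980; Bu et al., 2020).

Let $x_1,\dots,x_m$ be distinct design points with rational coordinates that affinely span $\mathbb R^d$. At each $x_i$ we observe $N$ independent responses, with positive probabilities $\pi_{i1},\dots,\pi_{iJ}$, where $J\ge3$. We call $P=(\pi_{ij})$ a *table* and write $\pi_j\in\mathbb R^m$ for its $j$th column. Operations on columns are coordinatewise. The baseline-category, cumulative, adjacent-categories, and continuation-ratio models require, respectively, that

$$
\log\frac{\pi_j}{\pi_J},\qquad
\log\frac{\pi_1+\dots+\pi_j}{\pi_{j+1}+\dots+\pi_J},\qquad
\log\frac{\pi_j}{\pi_{j+1}},\qquad
\log\frac{\pi_j}{\pi_{j+1}+\dots+\pi_J}
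\tag{1.1}
$$

equal $(\alpha_j+\beta_j^Tx_i)_{i\le m}$ for $j<J$. The slopes $\beta_j$ are equal under proportional odds (po) and unrestricted under nonproportional odds (npo). Let $V\subseteq\mathbb R^m$ be the space of affine functions on the design. The design is *unsaturated* if $V\ne\mathbb R^m$.

Peyhardi et al. (2015) studied which permutations of the categories leave these models invariant. Wang and Yang (2025), whose paper is our starting point, proposed selecting the order by AIC or BIC. They listed equivalent orders and showed that a true order asymptotically attains the largest average log-likelihood. Their method compares all orders, and their theory gives no sample size. In their simulations, the continuation-ratio npo order was particularly difficult to identify. Ni (2022) treated the order of a cumulative po model as a parameter and proposed a greedy search for larger $J$.

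This leaves two questions. How much data does it take to find the order, or to decide that none exists? And can this be done without enumeration? For the continuation-ratio npo model, the answer depends on the design. Call a factor *qualitative* if it is coded by indicators, so that every function of it lies in $V$. Any two-valued covariate is qualitative. We distinguish three types of design.

* **Type I.** Some design point lies in the interior of the convex hull of the design.
* **Type II.** The design is the product of a type I design and one qualitative factor with at least two levels.
* **Type III.** Four design points form a $2\times2$ layout in two qualitative factors and agree in all other covariates.

Every unsaturated design with one covariate is of type I. Every unsaturated full factorial design is of type I, II, or III, according as it has zero, one, or more qualitative factors.

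Table 1 summarizes the main result. An entry $\gamma$ means that the best polynomial-time procedures need $\eta^{-\gamma}$ observations where enumeration needs $\eta^{-1}$, apart from factors polynomial in $J$. To our knowledge, no such upper or lower bounds were available for these models.

**Table 1: Price of Polynomial Time for Selecting or Testing an Order**

| Logit model | po | npo |
|---|---|---|
| Baseline-category | $1$ | order is irrelevant |
| Cumulative | $1$ | $\infty$ on every unsaturated design |
| Adjacent-categories | $1$ | order is irrelevant |
| Continuation-ratio | $1$ | $3/2$ (type I), $2$ (type II), $\infty$ (type III) |

Gaps between statistical and polynomial-time sample sizes are known in other problems. They have been derived from cryptographic or average-case assumptions (Decatur et al., 1999; Berthet and Rigollet, 2013) and from worst-case assumptions (Zhang et al., 2014; Blanc et al., 2025). As in Blanc et al. (2025), our reductions use a distribution outside the model that a small sample cannot distinguish from one inside it. Creating bins by pinning objects in place is a standard device in scheduling reductions (Garey and Johnson, 1979). Improving a preliminary order by dynamic programming also has precedents (Congram et al., 2002; Braverman and Mossel, 2008).

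All proofs are in the Supplementary Material.

## 2. Selecting and Testing an Order

Fix one of the models. For a permutation $\sigma$, let $\mathcal M_\sigma$ be the set of tables whose columns $\pi_{\sigma(1)},\dots,\pi_{\sigma(J)}$ satisfy it. We say that $\sigma$ is a *true order* of $P$ if $P\in\mathcal M_\sigma$. Define

$$
H^2(P,Q)=\sum_{i,j}\big(\sqrt{\pi_{ij}}-\sqrt{q_{ij}}\big)^2,\qquad
\Delta_P(\sigma)=\inf_{Q\in\mathcal M_\sigma}H^2(P,Q).
$$

Thus $\Delta_P(\sigma)$ is the error that remains under the order $\sigma$ even with unlimited data. Equivalent orders have the same error.

Fix $R>1$. A table is *$R$-bounded* if $\pi_{ij}\le R\pi_{i'j}$ for all $i,i',j$. This bounds the association between covariates and response, but categories may be arbitrarily rare and effects arbitrarily weak. Constants, including those implicit in $\lesssim$ and $\asymp$, depend only on the design and $R$.

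A procedure is given $J$, a tolerance $\eta\in(0,1)$, and the data. We consider two tasks, each to be performed with probability at least $2/3$ under every $R$-bounded table $P$.

* **Selection.** If $P$ has a true order, return $\hat\sigma$ with $\Delta_P(\hat\sigma)\le\eta$.
* **Testing.** Accept if $P$ has a true order, and reject if $\min_\sigma\Delta_P(\sigma)\ge\eta$.

The procedure has *exponent* $\gamma\ge1$ if, for some constant $C$, it performs the task for all $J$ and $\eta$ with $N=\lceil J^C\eta^{-\gamma}\rceil$. A standard argument gives the benchmark.

**Theorem 2.1.** *For every model and design, maximizing the likelihood over all orders achieves exponent $1$ for both tasks.*

The *price* of a task is the infimum of the exponents of randomized procedures that run in time polynomial in $J$ and $N$. It is $\infty$ if there is no such procedure. The assumption $\mathrm{NP}\not\subseteq\mathrm{BPP}$ below says that NP-complete problems have no randomized polynomial-time algorithm.

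**Theorem 2.2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every $R>1$, selection and testing have the following prices.*

1. *For each of the four po models, on any design, the price is $1$.*
2. *For the continuation-ratio npo model, the price is $3/2$, $2$, and $\infty$ on designs of type I, II, and III, respectively.*
3. *For the cumulative npo model, on any unsaturated design, the price is $\infty$.*

*Every finite price is attained, and the upper bounds need no complexity assumption.*

In the other two npo models, all orders are equivalent (Wang and Yang, 2025, Theorems 2.5 and 2.6). Comparing our two theorems gives the following.

**Corollary 1.** *In cases 2 and 3, the order minimizing AIC or BIC cannot be computed in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds even for one covariate with three levels.*

## 3. Finding the Order without Enumeration

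In this section we label the categories so that the true order is $1,\dots,J$. The procedures do not use these labels.

### 3.1 Curvature and exact recovery

On a type I design, let $x_1$ be an interior point. Write $x_1=\sum_{i\ge2}\lambda_ix_i$, with positive weights summing to one. For a positive vector $\mu$, put

$$
\kappa(\mu)=\log\mu_1-\sum_{i\ge2}\lambda_i\log\mu_i .
\tag{3.1}
$$

This is the classical center-point contrast for curvature, on the log scale. On a type II design, we form it within one fixed level of the qualitative factor. Write $\kappa_j=\kappa(\pi_j)$, $p_j=\pi_{1j}$, and $\rho_j=p_j/(p_j+\dots+p_J)$.

**Lemma 1.** *Under the continuation-ratio npo model on a design of type I or II, $\kappa_1\le\dots\le\kappa_{J-1}=\kappa_J$. If $P$ is $R$-bounded, then*

$$
\kappa_j-\kappa_{j-1}\asymp\rho_j(1-\rho_j)|\beta_j|^2,\qquad 2\le j\le J-1 .
$$

The categories are therefore ordered by curvature, in the spirit of the relative log-concavity order of Whitt (1985).

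Let $\hat P=(\hat\pi_{ij})$ be the observed proportions. With $\varepsilon^2=N^{-1}\log(2mJ/\alpha)$, the event

$$
\max_{i,j}\big|\sqrt{\hat\pi_{ij}}-\sqrt{\pi_{ij}}\big|\le\varepsilon
\tag{3.2}
$$

has probability at least $1-\alpha$. Indeed, by the Chernoff bound, each cell violates it with probability at most $2e^{-N\varepsilon^2}$. We use the lower confidence bounds

$$
L_j=2\log\big(\sqrt{\hat\pi_{1j}}-2\varepsilon\big)_+-2\sum_{i\ge2}\lambda_i\log\big(\sqrt{\hat\pi_{ij}}+2\varepsilon\big),
\tag{3.3}
$$

where $\log0=-\infty$. The *list* consists of the categories sorted by increasing $L_j$, with ties broken arbitrarily.

**Lemma 2.** *Let $\lambda$ be any probability vector. Suppose that $P$ is $R$-bounded, $\kappa_1\le\dots\le\kappa_J$, and (3.2) holds. If $u<l$ but $l$ precedes $u$ in the list, then*

$$
\kappa_l-\kappa_u\lesssim\varepsilon/\sqrt{p_l},\qquad p_l\lesssim p_u+\varepsilon^2 .
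$$

The second inequality is the reason for sorting confidence bounds: a frequent category cannot wrongly overtake a much rarer one.

**Theorem 3.1.** *On a type I design, consider the $R$-bounded continuation-ratio npo tables, with any true order, such that all $p_j\ge1/(3J)$ and all $|\beta_j|\ge\delta$. There are positive constants $\delta_0,c,C$ such that the following hold for $0<\delta\le\delta_0$ and $0<\alpha\le1/4$.*

*(i) If $N\ge CJ^3\delta^{-4}\log(J/\alpha)$, then with probability at least $1-\alpha$ the list is the true order, up to switching its last two categories.*

*(ii) If $N\le cJ^3\delta^{-4}\log(J/\alpha)$, then no procedure has this guarantee, whatever its running time.*

Switching the last two categories does not change the model (Wang and Yang, 2025, Theorem 2.7).

### 3.2 Arbitrary frequencies and effects

When categories are rare or effects are weak, the list contains errors. We repair it as follows.

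> **Algorithm 1.** Form the list. Consider every way of cutting it into consecutive blocks and moving the last category of each block to the front of that block. Among these $2^{J-1}$ orders, return one with the largest continuation-ratio likelihood, together with its fitted table.

The continuation-ratio log-likelihood is a sum over *stages*. Each stage is a binary logistic regression of one category against the set of categories that follow it. The stages within a block do not depend on how the rest of the list is cut, and there are at most $J^2$ distinct stages in all. The best cut is therefore a shortest path on $J+1$ vertices.

**Theorem 3.2.** *Suppose that (3.2) holds with $\varepsilon\le1$ for some $R$-bounded continuation-ratio npo table $P$. Then the table $\hat Q$ fitted by Algorithm 1 satisfies*

$$
H^2(\hat P,\hat Q)\lesssim
\begin{cases}
J^3\varepsilon^{4/3}&\text{on a type I design},\\
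J^4\varepsilon&\text{on a type II design}.
\end{cases}
$$

**Theorem 3.3.** *For each po model and each design, there is a procedure that runs in time polynomial in $J$ and $1/\varepsilon$ and returns an order $\hat\sigma$ and a table $\hat Q$ in the closure of $\mathcal M_{\hat\sigma}$. If (3.2) holds with $\varepsilon\le1$ for some $R$-bounded $P$ with a true order, then $H^2(\hat P,\hat Q)\lesssim J^5\varepsilon^2$.*

Both statements are deterministic, so they also apply to working orders when no true order exists. If the sampling table is within Hellinger distance $\varepsilon_0$ of an $R$-bounded table with a true order, one replaces $\varepsilon$ by $\varepsilon+\varepsilon_0$. If $\varepsilon_0$ is unknown, one tries dyadic values and keeps the closest fit.

## 4. Limits of Polynomial-Time Procedures

We reduce from the following problem. Positive integers $a_1,a_2,\dots$ with sum $n=kB$ are given in unary, where $k\ge2$. They are to be divided into $k$ groups, each with sum $B$. Deciding whether this is possible is NP-hard, because the problem contains 3-Partition, which is strongly NP-complete (Garey and Johnson, 1979).

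**Theorem 4.1.** *For the continuation-ratio npo model, let $\gamma=3/2$ on a type I design and $\gamma=2$ on a type II design. On a type III design, and for the cumulative npo model on an unsaturated design, let $\gamma>1$ be arbitrary.*

*There is a constant $c$ with the following property. Fix an integer $\nu\ge c$ and put $b=n^{-\nu}$. From any instance with $n$ large, one can compute in polynomial time an $R$-bounded table $P^\circ$ with $J\le6n$ such that:*

*(a) if the instance is solvable, some $R$-bounded table $P$ with a true order satisfies $H^2(P^\circ,P)\le n^cb^{2\gamma}$;*

*(b) from any order $\sigma$ with $\Delta_{P^\circ}(\sigma)\le n^{-c}b^2$, a solution can be read off in polynomial time.*

The exponent $3/2$ arises as follows. Misplacing a category of probability $b$ changes the curvatures of the others by about $b$. Frequent categories reveal this after $b^{-2}$ observations, but they report only a sum over the rare categories that precede them. A rare category reveals its own position only after $b^{-3}$ observations. Between these sample sizes, the data pose a packing problem.

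On a type II design, an effect of size $b$ can interact with the qualitative factor at order $b$, whereas it produces curvature only at order $b^2$. The two sample sizes are then $b^{-2}$ and $b^{-4}$.

## 5. The Trauma and Police Examples

We report no new numerical work, but the results bear on both examples of Wang and Yang (2025).

Their trauma study has dose levels $1,2,3,4$, a type I design. Under the continuation-ratio npo model, the true order ranked 21st even at ten times the original sample size. Widening the dose range resolved the order, whereas subdividing it did not. This agrees with Theorem 3.1. For weak effects, stretching a design by a factor $a$ divides the required sample size by about $a^4$. The bound on information per observation in the proof of part (ii) depends on the design only through its diameter. They also found that six orders, differing in the last three categories, remained nearly tied. Lemma 1 produces this pattern when the last two slopes are small.

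Their police data have several qualitative factors and a type III design. With four categories, enumeration is easy. Theorem 2.2 shows that on this design, no procedure for either the cumulative or the continuation-ratio npo model keeps both time and sample size polynomial as $J$ grows, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 6. Discussion

Under proportional odds, enumeration can be avoided with no loss in the exponent. For the continuation-ratio npo model, the experimenter can influence the loss. For example, adding a center point to a two-level factorial design in two or more numerical covariates lowers the price from $\infty$ to $3/2$.

The prices are worst-case quantities for a fixed design and bounded association. They ignore polynomial factors in $J$, which we have optimized only in Theorem 3.1. We have not treated partial proportional odds, or the continuation-ratio npo model on irregular designs outside types I to III.

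---

## Supplementary Material

Let $F$ be the logistic distribution function, and let $D(P\|Q)$ be the Kullback–Leibler divergence summed over rows. Recall that $H^2\le D$.

For a nonempty set $T$ of categories, put

$$
\pi_T=\sum_{j\in T}\pi_j,\qquad p_T=\sum_{j\in T}p_j,\qquad f_T=\pi_T/p_T .
$$

We call $f_T$ the *profile* of $T$. If $P$ is $R$-bounded, then $f_T\in[1/R,R]^m$. The profile of a disjoint union is the $p$-weighted mean of the profiles of its parts. Let $K_T$ be the orthogonal projection of $\log f_T$ on $V^\perp$, and let $S_j=\{j,\dots,J\}$. Singletons are written without braces. In this notation, the continuation-ratio npo model states that

$$
K_j=K_{S_{j+1}},\qquad j<J. \tag{S.1}
$$

**Proof of Theorem 2.1.** Bounding $D$ by the chi-square divergence gives $E\,D(\hat P\|P)\le mJ/N$. If $N\ge48mJ/\eta$, then $D(\hat P\|P)\le\eta/16$ with probability at least $2/3$. Assume this event, and let $\hat D$ be the infimum of $D(\hat P\|Q)$ over all orders $\sigma$ and all $Q\in\mathcal M_\sigma$.

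If $P$ has a true order, then $\hat D\le\eta/16$, and the triangle inequality for $H$ gives $\Delta_P(\hat\sigma)\le\eta/4$. If $\min_\sigma\Delta_P(\sigma)\ge\eta$, it gives $\hat D\ge9\eta/16$. So the test accepts when $\hat D\le\eta/4$. ∎

**Proof of Lemma 1.** Restricting a type II design to one level of its qualitative factor gives a type I design, so it suffices to treat type I. Put

$$
v_j=\rho_j(1-\rho_j)|f_j-f_{S_{j+1}}|^2\quad(j<J),\qquad v_J=0 .
$$

We have $\kappa(\mu)=\kappa(\mu')$ whenever $\log(\mu/\mu')\in V$. Hence $\kappa_j=\kappa(\pi_{S_{j+1}})$ for $j<J$, and in particular $\kappa_{J-1}=\kappa_J$. Let $\phi(f)=-\sum_{i\ge2}\lambda_i\log f_i$. For $2\le j<J$,

$$
\kappa_j-\kappa_{j-1}=\rho_j\phi(f_j)+(1-\rho_j)\phi(f_{S_{j+1}})-\phi\big(\rho_jf_j+(1-\rho_j)f_{S_{j+1}}\big).
$$

This is nonnegative because $\phi$ is convex. On $[1/R,R]^{m-1}$, the eigenvalues of the Hessian of $\phi$ lie between two positive constants, so the difference is $\asymp v_j$. Finally, $\log f_j-\log f_{S_{j+1}}=(\beta_j^T(x_i-x_1))_i$, which gives $|f_j-f_{S_{j+1}}|\asymp|\beta_j|$. ∎

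We record two further facts for $R$-bounded tables in this model on type I designs. First, $K_T$ is a function of $f_T$ with bounded first and second derivatives. The same identity, with (S.1), therefore gives

$$
|K_j-K_{j-1}|\lesssim v_j\asymp\kappa_j-\kappa_{j-1},\qquad 2\le j\le J. \tag{S.2}
$$

Second, for $2\le u\le l\le J$, let $\mathcal B$ be the partition of $S_u$ into $\{u\},\dots,\{l\}$ and, if $l<J$, the set $S_{l+1}$. Repeated use of the analysis of variance identity gives

$$
\sum_{A\in\mathcal B}p_A|f_A-f_{S_u}|^2=\sum_{j=u}^lp_{S_j}v_j\lesssim p_{S_u}(\kappa_l-\kappa_{u-1}). \tag{S.3}
$$

**Proof of Lemma 2.** If $p_l<36\varepsilon^2$, both claims hold because $|\kappa_j|\le\log R$ for all $j$. Otherwise, (3.2) gives

$$
L_l\ge\kappa_l+2\log\big(1-3\varepsilon/\sqrt{p_l}\big)-2\log\big(1+3\varepsilon\sqrt{R/p_l}\big)\ge\kappa_l-C\varepsilon/\sqrt{p_l},
$$

$$
L_u\le\kappa_u+2\log\big(1-\varepsilon/\sqrt{p_u}\big)_+\le\kappa_u-2\varepsilon/\sqrt{p_u}.
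$$

Since $L_l\le L_u$, we obtain $(\kappa_l-\kappa_u)+2\varepsilon/\sqrt{p_u}\le C\varepsilon/\sqrt{p_l}$. Both terms on the left are nonnegative, and the claims follow. ∎

**Proof of Theorem 3.1.** (i) For $j<J$ we have $\rho_j(1-\rho_j)\ge1/(6J)$. By Lemma 1, $\kappa_l-\kappa_u\gtrsim\delta^2/J$ for every pair $u<l$ other than $(J-1,J)$. If the list inverts such a pair and (3.2) holds, Lemma 2 gives $\delta^2/J\lesssim\varepsilon\sqrt J$. This is impossible when $C$ is large.

(ii) Fix a unit vector $e$, and put $y_i=2\delta e^T(x_i-x_1)$ and $z=\exp(y)/J$. Let $P$ have order $1,\dots,J$ and odds $z$ at every stage. For $j\le J-2$,

$$
\pi_j:\pi_{j+1}:\pi_{S_{j+2}}=z(1+z):z:1 .
$$

Now decompose $P$ along the order that switches $j$ and $j+1$. Only two stages change. Their log-odds become

$$
\log z-\log(1+z+z^2)\qquad\text{and}\qquad\log z+\log(1+z).
$$

As functions of $y$, these have first derivatives in $[1/2,3/2]$ at $y=0$, and second derivatives $O(1/J)$. Replace both by their tangents at $y=0$, and call the resulting table $Q_j$. It satisfies the model in the switched order, with slopes of length at least $\delta$.

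All these tables have the same probabilities at $x_1$, each at least $1/(3J)$. Their log-probabilities have bounded derivatives in $y$, because every stage has success probability $O(1/J)$. They are therefore $R$-bounded for small $\delta_0$. In the two modified stages, the log-odds of $Q_j$ and $P$ differ by $O(\delta^2/J)$. The chain rule gives $D(Q_j\|P)\lesssim\delta^4/J^3$.

Suppose that a procedure has the stated guarantee. Let $A_j$ be the event that it returns the order of $Q_j$, up to switching the last two categories. These $J-2$ events are disjoint and are errors under $P$. So some $A_j$ has probability at most $\alpha/(J-2)$ under $P$ and at least $1-\alpha$ under $Q_j$. By data processing,

$$
N\,D(Q_j\|P)\ge(1-\alpha)\log\{(J-2)/\alpha\}-\log2\gtrsim\log(J/\alpha).\qquad∎
$$

**Proof of Theorem 3.2.**

*Step 1: the cost of a stage.* For nonnegative vectors $y,z$ and log-odds $\xi\in V$, let

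$$
k(y,z;\xi)=\sum_i\left\{y_i\log\frac{y_i}{(y_i+z_i)F(\xi_i)}+z_i\log\frac{z_i}{(y_i+z_i)F(-\xi_i)}\right\}.
$$

For a continuation-ratio table $Q$, the divergence $D(\hat P\|Q)$ is the sum of $k(\hat\pi_r,\hat\pi_T;\xi)$ over its stages $(r,T)$. We claim that for disjoint nonempty sets $A,A'$ and any $g\in V$ with $|g|\lesssim1$, some scalar $a$ satisfies

$$
k(\hat\pi_A,\hat\pi_{A'};a+g)\lesssim J\varepsilon^2+\min(p_A,p_{A'})\,|\log f_A-\log f_{A'}-g|^2. \tag{S.4}
$$

By symmetry, assume $p_A\le p_{A'}$. Set $y'=(p_A+J\varepsilon^2)f_{A'}e^g$ and $z'=(p_{A'}+J\varepsilon^2)f_{A'}$, and define $a$ by $\log(y'/z')=a+g$. Write

$$
I(y\|y')=\sum_i\{y_i\log(y_i/y_i')-y_i+y_i'\},\qquad\text{so that}\quad 0\le I(y\|y')\le\sum_i(y_i-y_i')^2/y_i' .
$$

The left side of (S.4) equals $I(\hat\pi_A\|y')+I(\hat\pi_{A'}\|z')-I(\hat\pi_A+\hat\pi_{A'}\|y'+z')$. By (3.2) and the Euclidean triangle inequality, $|\sqrt{\hat\pi_A}-\sqrt{\pi_A}|\le\sqrt J\varepsilon$ in each coordinate. Thus $|\hat\pi_A-\pi_A|^2\lesssim J\varepsilon^2(p_A+J\varepsilon^2)$, and likewise for $A'$. It follows that

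$$
I(\hat\pi_{A'}\|z')\lesssim J\varepsilon^2,\qquad I(\hat\pi_A\|y')\lesssim J\varepsilon^2+p_A|f_A-f_{A'}e^g|^2 ,
$$

which proves (S.4). Taking $g$ to be the projection of $\log f_r-\log f_T$ on $V$, the optimal cost of a stage $(r,T)$ is

$$
\lesssim J\varepsilon^2+\min(p_r,p_T)|K_r-K_T|^2. \tag{S.5}
$$

The coefficients used here are $O(\log(2/\varepsilon))$, and $k$ is Lipschitz in $\xi$. Since $d$ is fixed, even a grid search over this range fits each stage to accuracy $\varepsilon^2$ in polynomial time. This accuracy suffices throughout.

*Step 2: a good candidate.* It is enough to bound the total cost of one order considered by the algorithm. End a block at each entry of the list that is smaller than all entries to its right.

Consider a stage $(r,T)$ of the resulting order, with $T$ nonempty. Let $j$ be the category moved to the front of the block containing $r$. Then $T\cup\{j\}$ is a final segment of the list, and $j$ is its smallest element. Put $M=S_{j+1}\setminus T$. Either $r=j$ or $r\in M$. Every $l\in M$ precedes all of $T\cup\{j\}$ in the list, so Lemma 2 gives

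$$
\kappa_l-\kappa_j\lesssim\varepsilon/\sqrt{p_l},\qquad l\in M. \tag{S.6}
$$

By (S.5), it suffices to bound $p_r|K_r-K_j|^2$ and $p_T|K_T-K_j|^2$. The latter is $O(\varepsilon^2)$ if $p_T\le\varepsilon^2$, so in bounding it we assume $p_T>\varepsilon^2$. Let $u=\min T$. Every $l$ with $j<l<u$ belongs to $M$ and has $\rho_l\le p_l/p_T$. Every $l\in M$ with $l>u$ has $p_l\lesssim p_u+\varepsilon^2\lesssim p_T$, by Lemma 2. Therefore

$$
p_{S_u}\lesssim Jp_T. \tag{S.7}
$$

*Step 3: type I.* By (S.2) and (S.6), $p_r|K_r-K_j|^2\lesssim\varepsilon^2$. Put

$$
t=(\varepsilon p_T)^{2/3},\qquad h=\varepsilon/\sqrt t=t/p_T=(\varepsilon^2/p_T)^{1/3}.
$$

For $j<l<u$ we have $v_l\lesssim\min(\varepsilon/\sqrt{p_l},\,p_l/p_T)\le h$. Hence $|K_{u-1}-K_j|\lesssim Jh$.

Next let $M_1=\{l\in M:l>u,\ p_l>t\}$ and $T'=S_u\setminus M_1$. We show that $|K_{T'}-K_{u-1}|\lesssim Jh$. If $M_1$ is empty, the difference is zero by (S.1). Otherwise take $l=\max M_1$, so that $\kappa_l-\kappa_{u-1}\lesssim h$ by (S.6). The set $T'$ is a union of parts $A$ of the partition $\mathcal B$ in (S.3). Each part has $|K_A-K_{u-1}|\lesssim h$, by (S.1) and (S.2). Expand $K$ as a function of the profile about $f_{T'}$. The linear terms cancel, so

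$$
\Big|p_{T'}K_{T'}-\sum_{A\subseteq T'}p_AK_A\Big|
\lesssim\sum_{A\subseteq T'}p_A|f_A-f_{T'}|^2
\le\sum_{A\subseteq T'}p_A|f_A-f_{S_u}|^2
\lesssim p_{S_u}h ,
$$

where the sums run over $A\in\mathcal B$. Dividing by $p_{T'}\ge p_T$ and using (S.7) gives the assertion.

Finally, $p_{T'\setminus T}\le Jt$, so $|K_T-K_{T'}|\lesssim|f_T-f_{T'}|\lesssim Jt/p_T=Jh$. The three bounds give

$$
p_T|K_T-K_j|^2\lesssim J^2p_Th^2\le J^2\varepsilon^{4/3}.
$$

Summing (S.5) over the stages proves the type I bound.

*Step 4: type II.* For each level $z$ of the qualitative factor, define $p_T^z$ and $f_T^z$ within that level. Then $p_T^z\asymp p_T$. Since functions of $z$ lie in $V$, the vector $K_T$ is a Lipschitz function of $(f_T^z)_z$. By Lemma 1, the curvature increments at different levels are comparable. So (S.3) holds at every level, with the same upper bound.

For $2\le l<J$, the profile $f_{S_l}^z$ is within $O(\rho_l|\beta_l|)$ of $f_{S_{l+1}}^z$, and within $O((1-\rho_l)|\beta_l|)$ of $f_l^z$. By (S.1) and Lemma 1,

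$$
|K_l-K_{l-1}|^2\lesssim\min(\rho_l,1-\rho_l)^2|\beta_l|^2\lesssim\rho_l(\kappa_l-\kappa_{l-1}).
$$

Also $K_J=K_{J-1}$. With (S.6) and the Cauchy–Schwarz inequality, this gives

$$
p_r|K_r-K_j|^2\lesssim Jp_r(\kappa_r-\kappa_j)\lesssim J\varepsilon .
$$

For $j<l<u$ it gives $|K_l-K_{l-1}|^2\lesssim\varepsilon/p_T$, and hence $|K_{u-1}-K_j|\lesssim J\sqrt{\varepsilon/p_T}$.

For $l\in M$ with $l>u$, (S.3), (S.6), and (S.7) yield $p_l|f_l^z-f_{S_u}^z|^2\lesssim Jp_T\varepsilon/\sqrt{p_l}$. Thus $p_l|f_l^z-f_{S_u}^z|\lesssim\sqrt{Jp_T\varepsilon}$. Since

$$
p_T^z(f_T^z-f_{S_u}^z)=-\sum_{l\in S_u\setminus T}p_l^z(f_l^z-f_{S_u}^z),
$$

we obtain $|K_T-K_{u-1}|\lesssim J^{3/2}\sqrt{\varepsilon/p_T}$. Therefore $p_T|K_T-K_j|^2\lesssim J^3\varepsilon$, and summing (S.5) completes the proof. ∎

**Proof of Theorem 3.3.** Each vector in (1.1) has range at most $2\log R$, so the common slope $\beta$ lies in a fixed bounded set. The procedure tries all slopes on a grid of mesh $\varepsilon/J$ in this set, and all ordered pairs of design points in the roles of $x_1,x_2$. It keeps the fitted table closest to $\hat P$.

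It suffices to analyze the grid point nearest $\beta$, and a pair for which $\beta^Tx$ is smallest at $x_1$ and largest at $x_2$. Put $\delta_i=\beta^T(x_i-x_1)$ and $\delta=\delta_2$, so that $0\le\delta_i\le\delta\lesssim1$. Where a list is needed, take $\lambda$ to be the point mass at $x_2$. Then $\kappa_j=-\log(\pi_{2j}/p_j)$.

*Baseline-category and adjacent-categories models.* These are the tables of the form $\pi_{ij}=p_jg_i\exp(s_j\delta_i)$, with $s_j=\mathbf 1\{j<J\}$ or $s_j=-j$, respectively. Taking $j=1$ shows that $\log g$ is bounded, so we put it on a grid of the same mesh. At each grid point, solve the assignment problem in which placing category $j$ in position $l$ costs

$$
\sum_i\Big(\sqrt{\hat\pi_{ij}}-\sqrt{\hat\pi_{1j}g_i\exp(s_l\delta_i)}\Big)^2 .
$$

At the nearest grid point, the true assignment costs $O(J\varepsilon^2)$. Normalizing the rows of the optimal array gives a table in the closure of the model, and at most doubles its Hellinger distance from $\hat P$.

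*Cumulative model.* Let $t_j=p_1+\dots+p_j$ and $g_i(t)=\log\{1+(e^{\delta_i}-1)t\}$. Direct calculation gives

$$
\pi_{ij}=p_j\exp\{\delta_i-g_i(t_{j-1})-g_i(t_j)\}. \tag{S.8}
$$

Here $0\le g_i'\lesssim\delta$ and $g_2'\asymp\delta$ on $[0,1]$. Thus $\kappa_l-\kappa_u\gtrsim\delta(p_u+p_l)$ for $u<l$. By Lemma 2, every pair inverted by the list satisfies $\delta^2p_up_l(p_u+p_l)\lesssim\varepsilon^2$.

Let $Q$ be the cumulative po table in the list order, with the same $\beta$ and the same probabilities at $x_1$. The two endpoints belonging to category $j$ in (S.8) move by at most $\sum_lp_l$, where $l$ runs over the categories inverted with $j$. Hence

$$
H^2(P,Q)\lesssim\delta^2\sum_jp_j\Big(\sum_lp_l\Big)^2\lesssim J^3\varepsilon^2 .
$$

To obtain $\hat Q$, replace each $p_j$ by $\hat\pi_{1j}$ and $\beta$ by its grid value. Partial sums change by $O(\sqrt J\varepsilon)$, so (S.8) gives $H^2(Q,\hat Q)\lesssim J\varepsilon^2$. Since $H^2(\hat P,P)\le mJ\varepsilon^2$, the bound follows.

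*Continuation-ratio model.* Run Algorithm 1 with the slope fixed at its grid value. With $\rho_J=1$ and $g_i$ as in the cumulative case,

$$
\log(\pi_{ij}/p_j)=\delta_i-\sum_{l\le j}g_i(\rho_l).
$$

Thus $\kappa_l-\kappa_{l-1}\asymp\delta\rho_l$, and $|f_l-f_j|\lesssim|\kappa_l-\kappa_j|\lesssim J\delta$ for all $j,l$.

Use the candidate order and the notation $r,T,j,M$ of Step 2 above. The bound (S.6) still holds. Put $s=p_{S_{j+1}}$ and $q=\min(p_r,p_T)$. We have $\log f_j-\log f_{S_{j+1}}=(\delta_i)_i$. By (S.4), the cost of the stage is

$$
\lesssim J\varepsilon^2+q|f_r-f_j|^2+q|f_T-f_{S_{j+1}}|^2
\lesssim J\varepsilon^2+q\Big(J\delta\sum_{l\in M}p_l/s\Big)^2 .
$$

It remains to show that $q\delta^2p_l^2/s^2\lesssim\varepsilon^2$ for each $l\in M$, since each stage then costs $O(J^4\varepsilon^2)$.

As $\rho_l\ge p_l/s$, (S.6) gives $\delta^2p_l^3/s^2\lesssim\varepsilon^2$ for all $l\in M$. This settles the case $q\le p_l$. It also settles the case $r\in M$, because $qp_l^2\le\max(p_r,p_l)^3$.

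Suppose finally that $r=j$ and $q>p_l$. Then $l$ lies in an earlier block. The block immediately before that of $j$ ends, in the list, with some $j'<j$, and $l$ precedes $j'$. By Lemma 2,

$$
\delta\rho_j\lesssim\kappa_l-\kappa_{j'}\lesssim\varepsilon/\sqrt{p_l}.
$$

Since $\rho_j=p_j/(p_j+s)\ge q/(2s)$, we conclude that $q\delta^2p_l^2/s^2\le\delta^2q^2p_l/s^2\lesssim\varepsilon^2$. ∎

**Proof of Theorem 4.1.** Write $O^*(x)$ for a quantity bounded by $n^Cx$, where $C$ does not depend on $c$ or $\nu$. Put $\zeta=2n^{-c/2}$, so that $\sqrt b\le\zeta$. We choose $c$ last. This makes each $O^*(\zeta)$ term smaller than any prescribed inverse power of $n$.

Under the hypothesis of (b), some $Q\in\mathcal M_\sigma$ has $H(P^\circ,Q)\le\zeta b$. Consequently, in each coordinate,

$$
|\pi_T^\circ-q_T|\le2\zeta b\qquad\text{for every set }T. \tag{S.9}
$$

Each construction has one category, called an *item*, for each integer $a_i$.

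*Case one: continuation-ratio model, type I.* Fix a nonconstant vector $u$ with $\log u\in V$ rational, $u_1=1$, and $\max u/\min u<R$. By Jensen's inequality, $\chi=\sum_{i\ge2}\lambda_iu_i-1$ is positive. For $1\le r\le k$, put $t_r=(k-r+1)/k$ and $G_r=\sum_{s\le r}1/t_s$, and let $G_0=0$. Exchanging the order of summation gives

$$
\frac1k\sum_{s>r}G_s=t_{r+1}G_r+k-r,\qquad 0\le r<k. \tag{S.10}
$$

The table $P^\circ$ has item columns $ba_iu$, and $k$ *separator* columns $(1-bBG_ru)/k$. By (S.10) with $r=0$, its rows sum to one. It is $R$-bounded because $b$ is small.

For (a), take the order: group 1, separator 1, ..., group $k$, separator $k$. Give an item in group $r$ the odds $ba_iu/t_r$, and give separator $r<k$ the constant odds $1/(k-r)$. This defines a table $P$ in the model. Its item columns are $ba_iu\{1+O^*(b)\}$. Its $r$th separator column is

$$
\frac1k\prod_{s\le r}\ \prod_{i\in\text{group }s}(1+ba_iu/t_s)^{-1}=\frac{1-bBG_ru}{k}+O^*(b^2).
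$$

Hence $P$ is $R$-bounded, and $H^2(P^\circ,P)=O^*(b^3)$.

For (b), note that for scalars $t\ge1/k$ and $y=O^*(1)$,

$$
\kappa(t+byu)=-b\chi y/t+O^*(b^2).
$$

By (S.9), separator $r$ has curvature $b\{\chi BG_r+O^*(\zeta)\}$ under $Q$. Curvature is nondecreasing along $\sigma$ by Lemma 1, and $G_{r+1}-G_r\ge1$. So the separators appear in their natural order.

For $r<k$, let $A_r$ be the sum of the $a_i$ over the items placed after separator $r$. By (S.9) and (S.10), the set of all categories after separator $r$ has curvature

$$
b\chi\left\{BG_r+\frac{B(k-r)-A_r}{t_{r+1}}\right\}+O^*(\zeta b)
$$

under $Q$. The model requires this to equal the curvature of separator $r$. Since $A_r$ is an integer, $A_r=B(k-r)$. The first $k-1$ separators therefore cut the items into a solution.

*Case two: continuation-ratio model, types II and III.* Let $s$ be $s_0$ times the indicator of a level of a qualitative factor, where $s_0\in(0,R-1)$ is rational. For type II, let $\ell\in V$ be a nonconstant rational function of the other covariates. For type III, let $\ell$ be the indicator of a level of the second factor. These can be chosen so that $(s,\ell)$ takes the four values in $\{0,s_0\}\times\{0,1\}$ at four design points forming a parallelogram. Let $X(\mu)$ be the log cross-product ratio of $\mu$ at these points. Then $X(\mu)=X(\mu')$ whenever $\log(\mu/\mu')\in V$.

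Each category has a weight $w_j\ge1$ and parameters $\omega_j\in[0,1]$ and $\theta_j\in\mathbb Z$. Its unnormalized column is

$$
w_j(1+\omega_js)(1+b\theta_j\ell).
$$

For a set $T$, let $w_T$ be the total weight. Let $\omega_T,\theta_T$ be the weighted means, and $C_T$ the weighted covariance of $\omega$ and $\theta$. The columns in $T$ sum to

$$
w_T\{(1+\omega_Ts)(1+b\theta_T\ell)+bC_Ts\ell\}. \tag{S.11}
$$

Adding a category $j$ to a nonempty $T$ gives

$$
w_{T\cup j}C_{T\cup j}=w_TC_T+\frac{w_jw_T}{w_j+w_T}(\omega_j-\omega_T)(\theta_j-\theta_T). \tag{S.12}
$$

Put $U=100k$ and $W=U(kn+k-1)$. The categories are as follows.

| Category | $w$ | $\omega$ | $\theta$ |
|---|---|---|---|
| item $i$ | $Uka_i$ | $0$ | $0$ |
| each of $k-1$ spacers | $U$ | $0$ | $0$ |
| one bulk category | $W$ | $1$ | $0$ |
| the two halves of gate $g$, for $1\le g\le2k-2$ | $1$ each | $\bar\omega_g$ | $+g$ and $-g$ |

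The intended order, read *from the end*, is:

> bulk, group 1, gate 1, spacer, gate 2, group 2, gate 3, spacer, gate 4, ..., gate $2k-2$, group $k$.

If each group has sum $B$, then the items and spacers read before gates $2r-1$ and $2r$ have total weights

$$
A_{2r-1}=U(krB+r-1),\qquad A_{2r}=U(krB+r).
$$

Define recursively

$$
\bar\omega_g=\frac{W+2\sum_{g'<g}\bar\omega_{g'}}{W+A_g+2(g-1)} .
$$

This is the mean of $\omega$ over the categories read before gate $g$, and it depends only on $k$ and $B$.

The terms in $\ell$ cancel between the halves of each gate, so the sum of all columns is a function of $s$ alone. Divide each column by this sum to obtain $P^\circ$. The division changes no odds and no value of $X$. The table is $R$-bounded because $1+s_0<R$ and $b$ is small.

For (a), use the intended order. Each category, when added, has $\theta_j=\theta_T$ or $\omega_j=\omega_T$. By (S.12), $C_T=0$ for every final segment $T$. By (S.11), the log-odds of each stage $(j,T)$ are a function of $s$ plus

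$$
\log(1+b\theta_j\ell)-\log(1+b\theta_T\ell).
$$

For type III this lies in $V$, and we take $P=P^\circ$. For type II, replace it by $b(\theta_j-\theta_T)\ell$ to define $P$. All log-probabilities change by $O^*(b^2)$, so $P$ is $R$-bounded and $H^2(P^\circ,P)=O^*(b^4)$.

For (b), we first note some separations. If $T$ contains the bulk, and its items and spacers have total weight $A$, then

$$
|\omega_T-W/(W+A)|\le4k/W. \tag{S.13}
$$

In particular, $|\bar\omega_g-W/(W+A_g)|\le4k/W$. The values $W/(W+A)$ for $A=0,U,2U,\dots,W$ lie in $[1/2,1]$ and are at least $25k/W$ apart. Thus every $\bar\omega_g$ exceeds $1/4$, and these numbers are at least $17k/W$ from each other, from $0$, and from $1$.

Every column of $P^\circ$ has $X=0$, and its entries are at least an inverse power of $n$. By (S.9) and the model equations for $Q$, every final segment $T$ of $\sigma$ has $X(\pi_T^\circ)=O^*(\zeta b)$. By (S.11), $C_T=O^*(\zeta)$. Read $\sigma$ from the end. By (S.12), each addition of a category $j$ to a nonempty $T$ satisfies

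$$
(\omega_j-\omega_T)(\theta_j-\theta_T)=O^*(\zeta). \tag{S.14}
$$

We show by induction that the halves of each gate are consecutive. We also show that, unless gate $g$ is at the very end, the set read before it contains the bulk and has $A=A_g$.

Suppose that the first half of gate $g$ is added to a nonempty $T$. By induction, $\theta_T=0$, so (S.14) gives $\omega_T=\bar\omega_g+O^*(\zeta)$. If $T$ lacked the bulk, it would contain at most one gate. It would then either consist of another gate alone, or contain an item or spacer and have $\omega_T\le2/U$. Both contradict the separations. So $T$ contains the bulk, and (S.13) forces $A=A_g$.

Now let $T'$ be $T$ with this first half added, where $T$ may be empty. Then $\omega_{T'}=\bar\omega_g+O^*(\zeta)$. If $T$ is empty, then $\theta_{T'}=\pm g$. Otherwise $1/(3W)\le|\theta_{T'}|\le1/2$. In either case, every remaining category $j$ except the other half of gate $g$ has

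$$
|\omega_j-\omega_{T'}|\ge k/W,\qquad|\theta_j-\theta_{T'}|\ge1/(3W).
$$

Such a category would violate (S.14), so the other half comes next. This completes the induction.

For each $r<k$, at least one of the gates $2r-1$ and $2r$ is not at the very end. In the set read before it, $A/U$ equals $k$ times the sum of the $a_i$, plus the number of spacers. There are fewer than $k$ spacers, so the sum of the $a_i$ is $rB$. These sets are nested, and they cut the items into a solution.

*Case three: cumulative model.* Some rational $\ell\in V$ has $\ell^2\notin V$. Otherwise, by polarization, $V$ would be an algebra that contains the constants and separates points, and so would equal $\mathbb R^m$. Choose $v\in V^\perp$ with $\langle v,\ell^2\rangle=1$. For $0\le r\le k$, put

$$
h=\frac1{1000(n+2k+2)},\qquad t_r=\frac14+h\{r(B+2)+1\},\qquad g(t)=\frac1t-\frac1{1-t}.
$$

Then $g'\le-8$, $g(1-t)=-g(t)$, and $2.6\le g(t_r)\le2.7$. Define

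$$
\varphi_r=F\Big(\operatorname{logit}t_r+\frac{\sqrt b\,\ell}{t_r(1-t_r)}\Big)-t_r=\sqrt b\,\ell+\tfrac12b\,g(t_r)\ell^2+O(b^{3/2}).
$$

The table $P^\circ$ has constant item columns $ha_i$ and two constant bulk columns, $0.25$ and $0.749$. It also has $k+1$ gates, where gate $r$ consists of the two columns $h+\varphi_r$ and $h-\varphi_r$. It is $R$-bounded because $b$ is small.

For (a), take the order: small bulk, gate 0, group 1, gate 1, ..., group $k$, gate $k$, large bulk. In each gate, put $h+\varphi_r$ first. Every cumulative probability is constant or equals some $t_r+\varphi_r$, so its logit lies in $V$. We may take $P=P^\circ$.

For (b), a nonempty proper initial segment of $\sigma$ has probability $t+\sum_re_r\varphi_r$, where $t\in[h,1-h]$ and $e_r\in\{-1,0,1\}$. By Taylor expansion, the inner product of its logit with $v$ is

$$
\frac b{2t(1-t)}\Big\{\sum_re_rg(t_r)-g(t)\Big(\sum_re_r\Big)^2\Big\}+O^*(b^{3/2}).
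$$

Under $Q$ this inner product vanishes. By (S.9), for large $c$,

$$
\Big|\sum_re_rg(t_r)-g(t)\Big(\sum_re_r\Big)^2\Big|\le h. \tag{S.15}
$$

Suppose that all $e_r$ are zero and a half of gate $r$ is appended. By (S.15), the new value of $t$ is within $h/8$ of $t_r$ or of $1-t_r$, according to the sign of that half. Call this value the *position* of the gate. The next category must be the other half, because each alternative violates (S.15).

* A constant category increases $t$ by at least $h$.
* A half of another gate with the same sign makes the left side at least $4(2.6)-2(2.7)$.
* A half of another gate $r'$ with the opposite sign makes it $|g(t_r)-g(t_{r'})|\ge8h$.

By induction, the halves of every gate are consecutive. If one position were near $1/4$ and another near $3/4$, the large bulk would fit nowhere. So either all positions are near the $t_r$, or all are near the $1-t_r$. The categories between gates $r-1$ and $r$ then include no gate, and their total probability is within $h/4$ of $hB$. They must be items with sum $B$, which gives a solution. ∎

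**Proof of Theorem 2.2.**

*Upper bounds.* Take $\alpha=1/3$ in (3.2), so that $\varepsilon^2=N^{-1}\log(6mJ)$. On that event, $H^2(\hat P,P)\le mJ\varepsilon^2$. Let $\gamma$ be $1$, $3/2$, or $2$, as appropriate, and let $N=\lceil J^C\eta^{-\gamma}\rceil$ with $C$ large. Then $H^2(\hat P,P)\le\eta/16$.

If $P$ has a true order, Theorems 3.2 and 3.3 also give $H^2(\hat P,\hat Q)\le\eta/16$, and so $\Delta_P(\hat\sigma)\le\eta$. If $\min_\sigma\Delta_P(\sigma)\ge\eta$, then $H^2(\hat P,\hat Q)\ge9\eta/16$. The test accepts when $H^2(\hat P,\hat Q)\le\eta/4$.

*Lower bounds.* Let $\gamma$ be as in Theorem 4.1, and suppose that a polynomial-time procedure has exponent $\gamma'<\gamma$. Given an instance, construct $P^\circ$ and put $\eta=n^{-c}b^2/4$. Run the procedure on data simulated from $P^\circ$. The entries of $P^\circ$ can be computed to polynomially many digits, so the simulation error is negligible.

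The sample size satisfies $N\le n^{C'}b^{-2\gamma'}$, where $C'$ does not depend on $\nu$. We can therefore fix $\nu$ so large that $Nn^cb^{2\gamma}\le1/144$ and $n^cb^{2\gamma}\le\eta$. The whole computation takes time polynomial in $n$.

Suppose that the instance is solvable, and let $P$ be as in (a). The laws of the data under $P^\circ$ and $P$ differ in total variation by at most $\{NH^2(P^\circ,P)\}^{1/2}\le1/12$. A test therefore accepts with probability at least $7/12$. With at least the same probability, a selection procedure returns $\hat\sigma$ with $\Delta_P(\hat\sigma)\le\eta$. Then $\Delta_{P^\circ}(\hat\sigma)\le4\eta$, and (b) yields a solution.

If the instance is not solvable, then (b) gives $\min_\sigma\Delta_{P^\circ}(\sigma)>4\eta$. A test accepts with probability at most $1/3$, and no selected order yields a solution.

Either procedure thus decides an NP-hard problem in randomized polynomial time, contrary to the assumption. ∎
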